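\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathcal U}
\newcommand{\II}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\st}{\leq_{\mathrm{st}}}
\newcommand{\disp}{\leq_{\mathrm{disp}}}
\newcommand{\leh}{\leq_{\mathrm{L}}}

\title[Moment-independent indices and stochastic orders]{On the moment-independent sensitivity indices that respect the stochastic ordering of inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
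An input should not lose importance when it becomes more uncertain. We study this requirement for Csisz\'ar ($\phi$-divergence) indices, when an input increases in both the dispersive and the usual stochastic order. The models have positive conditional densities, are increasing and convex in an ordinal sense, and have a monotone likelihood ratio on the support of each of the two input laws. Among the generators with $\phi(0)<\infty$, we characterize the consistent ones by a four-point inequality on $\phi''$. The same inequality characterizes monotonicity in Lehmann's order of experiments. The Hellinger and Jensen--Shannon indices are consistent, as is mutual information. Pearson's index and Borgonovo's $\delta$ are not, and $\delta$ already fails for a product of two inputs. On the same models, every divergence gives a consistent index once the output law is replaced by the best fitting reference law.
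\end{abstract}

\maketitle

\section*{Introduction}

The laws given to the parameters of a numerical model are largely a matter of judgement. A sensitivity index is credible only if it moves in the right direction when that judgement is revised. Cousin, Janon, Maume-Deschamps and Niang \cite{CJMN} expressed this requirement with stochastic orders. They proved it for Sobol indices when the output is a sum or a product of functions of one variable, under monotonicity and convexity or log-convexity assumptions. They expected it to extend to other outputs, and they noted that moment-independent indices are sometimes preferable. For Sobol indices, a convex increasing transformation of a sum is enough to destroy the property (Example \ref{ex:sobol}). We ask which moment-independent indices have it.

Given a convex function $\phi$ with $\phi(1)=0$, the Csisz\'ar index of an input $X_i$ on an output $Y$ is
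\[
D_i=\E\big(d_\phi(P_{Y|X_i}\,\|\,P_Y)\big),
\]
where $d_\phi$ is the $\phi$-divergence \cite{DaVeiga,Rahman}. This family contains Borgonovo's index $\delta$ \cite{Borgonovo}, mutual information and the Hellinger index.

We consider models that are increasing and convex in $X_i$ in a sense that does not depend on the scale of the output, and whose conditional densities are positive and have a monotone likelihood ratio (Definition \ref{def:H}). No additive or multiplicative form is required. An index is called consistent if, on all these models, it is non decreasing when $X_i$ increases in both the dispersive and the usual stochastic order. Our main result, Theorem \ref{theo:main}, determines the consistent indices among all those with $\phi(0)<\infty$. The criterion is a four-point inequality on
\[
\omega(t)=\frac1t\,\phi''\Big(\frac1t\Big).
\]
It is sufficient even when $\phi(0)=\infty$, and it holds whenever $\omega$ is non decreasing and subadditive. Thus the Hellinger and Jensen--Shannon indices are consistent, while Pearson's and Borgonovo's are not. The power divergence of exponent $\gamma$ is consistent exactly when $0\le\gamma\le1$.

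Theorem \ref{theo:recentred} shows that the failures come from the use of $P_Y$ as the reference law: if one minimizes over the reference law, every $\phi$ gives a consistent index. This yields a consistent version of $\delta$ that lies between $\delta/2$ and $\delta$. Finally, for a strictly monotone function of a sum of log-concave terms, Theorem \ref{theo:additive} gives the direction of change of these consistent indices for every proper group of inputs. Sharp bounds over classes of input laws follow, a use of consistency that was proposed in \cite{CJMN}. Unlike \cite{CJMN}, we need a shape assumption that involves the other inputs. Example \ref{ex:bimodal} shows that it cannot simply be dropped.

The closest earlier work is that of Cheng and Kim \cite{CK}, on Lehmann's order \cite{Lehmann}. They show that a differentiable functional of finite experiments, invariant under the splitting of signals, is monotone in this order exactly when certain first-order inequalities hold at every experiment. They check them for mutual information, for weighted $p$-norms, and for a class containing the divergences between two conditional laws. The Lehmann monotonicity of mutual information is therefore theirs, and our Lemma \ref{lem:var} is a continuous counterpart of their local criterion. Our contribution is to solve the resulting inequalities for Csisz\'ar indices. The key is a description of the likelihood vectors that can occur under a monotone likelihood ratio (Lemma \ref{lem:adm}). In sensitivity analysis, Butucea, Delmas, Dutfoy and Schoonaert \cite{BDDS} study comparisons that hold for all $\phi$ at once, notably in Gaussian and Bernoulli models. Example \ref{ex:delta} shows that the dispersive order does not give such a comparison, even with additive log-concave noise.

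Throughout, $Y=f(X_1,\dots,X_k)$ with independent inputs. We write $X_\alpha=(X_j)_{j\in\alpha}$ and $X^{-i}=(X_j)_{j\ne i}$. A star marks a quantity computed after $X_i$ has been replaced by a variable $X_i^*$ independent of $X^{-i}$.

Section \ref{sec:orders} describes how an ordering of inputs acts on the conditional laws of the output. Section \ref{sec:indices} contains the results on indices, followed by counter-examples. Section \ref{sec:examples} treats some financial models, and Section \ref{sec:concl} discusses what remains open.

\section{Impact of the stochastic orders on the conditional laws}\label{sec:orders}

\subsection{Stochastic orders}
Our general reference is \cite{SS}. The quantile function of $X$ is denoted by $F_X^{-1}$.

\begin{defi}\leavevmode
\begin{enumerate}
\item We write $X^*\st X$ if $F_X^{-1}-F_{X^*}^{-1}$ is non negative on $(0,1)$, and $X^*\disp X$ if it is non decreasing.
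\item Let $(P_u)_{u\in A}$, $A\subset\R$, be a measurable family of laws with distribution functions $F_u$, whose densities $p_u$ are positive on a common open interval and vanish outside it. For $u\le u'$, put
\[
T_{u,u'}=F_{u'}\circ F_u^{-1}.
\]
This is an increasing homeomorphism of $[0,1]$. We call the family an \emph{experiment} if all the $T_{u,u'}$ are convex, that is, if the likelihood ratios $p_{u'}/p_u$ are non decreasing.
\item Two experiments are ordered in Lehmann's sense, $(P^*_u)\leh(P_u)$, if $T_{u,u'}\le T^*_{u,u'}$ for all $u\le u'$. Equivalently, $F_u^{-1}(F_u^*(y))$ is non decreasing in $u$.
\end{enumerate}
\end{defi}

\begin{prop}[{\cite{LT} and \cite[Section 3.B]{SS}}]\label{prop:known}
Assume that $X^*\disp X$.
\begin{enumerate}
\item If $X^*\st X$ and $g$ is non decreasing and convex, then $g(X^*)\disp g(X)$.
\item If $W$ is independent of $X$ and $X^*$ and has a log-concave density, then $X^*+W\disp X+W$.
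\end{enumerate}
\end{prop}

We shall also use two classical facts. Log-concavity is preserved by convolution, and the translates of a positive log-concave density on $\R$ form an experiment.

\subsection{Some relationships between the dispersive order and Lehmann's order}
Let $X_i$ and $X_i^*$ take values in an interval $I$. The other inputs may take values in arbitrary spaces. For $x\in I$, let $P_x$ be the law of the output when the $i$-th input is frozen at $x$.

\begin{defi}\label{def:H}
We say that (H) holds if the following conditions are met.
\begin{enumerate}[(H1)]
\item The $P_x$ have densities that are positive on a common open interval and vanish outside it.
\item For $h>0$ and $s\in(0,1)$, the number $T_{x,x+h}(s)$ is at most $s$ and is non increasing in $x$.
\item The family $(P_x)$ is an experiment when $x$ is restricted to the support of $X_i$, and also when $x$ is restricted to the support of $X_i^*$.
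\end{enumerate}
\end{defi}

Condition (H2) says that an increment of the input raises the output, and does so more visibly when the input is larger.

\begin{lemma}\label{lem:leh}
Assume \textup{(H)}, $X_i^*\disp X_i$ and $X_i^*\st X_i$. Put $x(u)=F^{-1}_{X_i}(u)$ and $x^*(u)=F^{-1}_{X_i^*}(u)$. Then $(P_{x^*(u)})_{0<u<1}\leh(P_{x(u)})_{0<u<1}$.
\end{lemma}

\begin{proof}
Let $u<u'$ and $h=x^*(u')-x^*(u)$. We have $x(u)+h\le x(u')$ and $x^*(u)\le x(u)$. The two parts of (H2) then give
\[
T_{x(u),x(u')}\le T_{x(u),x(u)+h}\le T_{x^*(u),x^*(u')}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:M}
Assume \textup{(H1)}. Suppose that $x\mapsto F_x(y)$ is continuous and piecewise $C^1$, with
\[
\partial_xF_x(y)=-M(x,F_x(y)).
\]
If $M(x,s)$ is non negative, non decreasing in $x$, and locally Lipschitz in $s\in(0,1)$, locally uniformly in $x$, then \textup{(H2)} holds.
\end{lemma}

\begin{proof}
The function $z(h)=T_{x,x+h}(s)$ solves $z'=-M(x+h,z)$, $z(0)=s$. It is non increasing in $h$. It is non increasing in $x$ by the comparison theorem for scalar differential equations.
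\end{proof}

\begin{remark}
Suppose that (H1) holds and that $Y=f(X_i,Z)$, where $Z$ is a real function of $X^{-i}$ with a smooth positive density $q$, and $f$ is smooth with $\partial_zf>0$. Then $M=q(z)\,\partial_xf/\partial_zf$ at $z=F_Z^{-1}(s)$. So (H2) holds as soon as $\partial_xf/\partial_zf$ is non negative and non decreasing in $x$, which is a condition of Spence--Mirrlees type. For $f=g(x)+z$, it says that $g$ is non decreasing and convex. For $f=g(x)z$ with $g,z>0$, it says the same of $\log g$. These are the convexity assumptions made in \cite{CJMN} for sums and for products.
\end{remark}

\subsection{Some functionals that increase with these orders}

\begin{defi}
A sequence $t\in(0,\infty)^n$ is \emph{admissible} if
\[
\sum_{j<n}|t_{j+1}-t_j|\le t_1+t_n,
\]
and \emph{strictly admissible} if this inequality is strict.
\end{defi}

\begin{lemma}\label{lem:adm}\leavevmode
\begin{enumerate}
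\item A sequence $t$ is admissible if and only if $t=t^\downarrow+t^\uparrow$, with $t^\downarrow\ge0$ non increasing and $t^\uparrow\ge0$ non decreasing. If $t$ is strictly admissible, both can be taken positive and strictly monotone.
\item Admissibility is preserved by deleting or repeating terms, by inserting a number $\ge t_1$ at the beginning, and by inserting a number $\ge t_n$ at the end.
\item If $(P_1,\dots,P_n)$ is an experiment with continuous densities, then $(1/p_j(y))_j$ is admissible at every point $y$ of its interval.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $t=t^\downarrow+t^\uparrow$, its total variation is at most $t_1^\downarrow+t_n^\uparrow\le t_1+t_n$. Conversely, let $V_j^+$ and $V_j^-$ be the total increase and the total decrease of $t$ up to index $j$. Since $t_n-t_1=V_n^+-V_n^-$, admissibility means $V_n^-\le t_1$. Take $t_j^\downarrow=t_1-V_j^--j\varepsilon$ and $t_j^\uparrow=V_j^++j\varepsilon$, with $\varepsilon=0$ in general and $\varepsilon>0$ small in the strict case.

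(2) This follows from (1).

(3) Write $1/p_j=F_j/p_j+(1-F_j)/p_j$. The ratio $p_j(y')/p_j(y)$ is non increasing in $j$ for $y'<y$ and non decreasing in $j$ for $y'>y$. Integrate in $y'$ and use (1).
\end{proof}

Let $\Psi$ be a function of $n$ variables that is homogeneous, by which we always mean positively homogeneous of degree one. For laws $P_1,\dots,P_n$ with densities $p=(p_1,\dots,p_n)$, put
\[
\II_\Psi=\int\Psi(p(y))\,dy .
\]
For an experiment, write $T_j=T_{j,j+1}$. The change of variable $y\mapsto F_1(y)$ leaves $\II_\Psi$ unchanged and brings the experiment to the form
\begin{equation}\label{eq:normal}
F_1(y)=y,\qquad F_{j+1}=T_j\circ F_j\qquad\text{on }[0,1].
\end{equation}
Conversely, any convex increasing homeomorphisms $T_j$ of $[0,1]$ define an experiment by \eqref{eq:normal}. We shall approximate them by
\begin{equation}\label{eq:bernstein}
T_j^{(m)}=\Big(1-\frac1m\Big)B_mT_j+\frac1m\,S,\qquad S(s)=\frac{s+s^2}2,
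\end{equation}
where $B_m$ is the Bernstein operator. This operation preserves $\leh$, and it produces convex polynomials whose derivatives are positive on $[0,1]$. The functions $F_j^{(m)}$ are convex and converge uniformly to $F_j$. Hence the densities converge almost everywhere, and in $L^1$ by Scheff\'e's lemma.

\begin{lemma}\label{lem:var}
Let $\Psi$ be homogeneous, continuous on $[0,\infty)^n$ and $C^2$ on $(0,\infty)^n$. For $1\le c\le c'<n$, put
\[
K_{c,c'}(a)=K_{c',c}(a)=-\sum_{j\le c}\ \sum_{l>c'}a_ja_l\,\partial_j\partial_l\Psi(a).
\]
If all the $K_{c,c'}(a)$ are non negative whenever $(1/a_j)_j$ is admissible, then $\II_\Psi$ is non decreasing for $\leh$.
\end{lemma}

\begin{proof}
Since $|\Psi(a)|\le C\sum_ja_j$, the functional $\II_\Psi$ converges along the approximation \eqref{eq:bernstein}. So we may assume that the maps $T_j\le T_j^*$ are smooth, with positive derivatives on $[0,1]$. For $\tau\in[0,1]$, consider the experiment \eqref{eq:normal} defined by $T_j^\tau=(1-\tau)T_j^*+\tau T_j$, and put
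\[
v_j=-\partial_\tau F_j/p_j,\qquad s_j=\partial_y\log p_j .
\]
Differentiating \eqref{eq:normal} gives
\[
v_{j+1}-v_j=\frac{(T_j^*-T_j)(F_j)}{p_{j+1}}\ge0,\qquad
s_{j+1}-s_j=\partial_y\log\big((T_j^\tau)'(F_j)\big)\ge0 .
\]
We have $\partial_\tau p_j=-\partial_y(v_jp_j)$, and $v_j$ vanishes at $0$ and $1$. An integration by parts yields
\[
\frac{d}{d\tau}\II_\Psi=\int_0^1\sum_{j,l}H_{jl}\,v_js_l\,dy,\qquad H_{jl}=p_jp_l\,\partial_j\partial_l\Psi(p).
\]
The matrix $H$ is symmetric, and its rows sum to zero by homogeneity. The integrand is therefore
\[
-\sum_{j<l}H_{jl}(v_l-v_j)(s_l-s_j)=\sum_{c,c'=1}^{n-1}(v_{c+1}-v_c)(s_{c'+1}-s_{c'})K_{c,c'}(p).
\]
It is non negative by Lemma \ref{lem:adm}(3).
\end{proof}

Recall that $\Psi$ is submodular if $\Psi(a\vee b)+\Psi(a\wedge b)\le\Psi(a)+\Psi(b)$. For a smooth function, this means $\partial_j\partial_l\Psi\le0$ for $j\neq l$. The proof of (2) below adapts the two-point rearrangement method (see \cite{BH}) to densities with no symmetry.

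\begin{lemma}\label{lem:sub}
Let $\Psi$ be homogeneous, Lipschitz and submodular on $[0,\infty)^n$.
\begin{enumerate}
\item $\II_\Psi$ is non decreasing for $\leh$.
\item If $q$ is a unimodal density and $x_1\le\dots\le x_n$, then
\[
\int\Psi\big(q(y-x_1),\dots,q(y-x_n)\big)\,dy
\]
is a non decreasing function of each gap $x_{c+1}-x_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $\Psi(a)$ by $\E\,\Psi(\xi_1a_1,\dots,\xi_na_n)$, where the $\xi_j$ are independent with a smooth density supported in $[1,1+\varepsilon]$. This preserves the hypotheses and changes the integrals by $O(\varepsilon)$. So we may assume that $\Psi$ is smooth on $(0,\infty)^n$, and (1) follows from Lemma \ref{lem:var}.

For (2), a translation and an approximation in $L^1$ allow us to assume that $q$ is $C^1$ with $zq'(z)<0$ for $z\ne0$. We may also assume $x_c\le0\le x_{c+1}$. Put $A(y)=(q(y-x_j))_{j\le c}$ and $B(y)=(q(y-x_j))_{j>c}$. The derivative with respect to the gap is
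\[
\Gamma=-\int_\R\nabla_B\Psi(A,B)\cdot dB .
\]
For $y\ge0$, let $\tilde y\le0$ be defined by $q(\tilde y)=q(y)$, and put $\tilde A(y)=A(\tilde y)$ and $\tilde B(y)=B(\tilde y)$. If $x\le0$, then $\tilde y-x$ lies in $[\tilde y,y-x]$ and $q(\tilde y)\ge q(y-x)$, so unimodality gives $q(\tilde y-x)\ge q(y-x)$. Thus $\tilde A\ge A$, and in the same way $\tilde B\le B$. Moreover, $A$ and $\tilde B$ are non increasing on $[0,\infty)$. Splitting the integral at $0$,
\[
\Gamma=\int_0^\infty\nabla_B\Psi(\tilde A,\tilde B)\cdot d\tilde B-\int_0^\infty\nabla_B\Psi(A,B)\cdot dB .
\]
The paths $(A,B)$ and $(A,\tilde B)$ both run from $(A(0),B(0))$ to the origin, so $d\Psi$ has the same integral along them. Using this identity to eliminate the last term, we get
\begin{align*}
\Gamma={}&\int_0^\infty\big(\nabla_B\Psi(\tilde A,\tilde B)-\nabla_B\Psi(A,\tilde B)\big)\cdot d\tilde B\\
&+\int_0^\infty\big(\nabla_A\Psi(A,B)-\nabla_A\Psi(A,\tilde B)\big)\cdot dA .
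\end{align*}
Both differences of gradients have non positive components, by submodularity. Hence $\Gamma\ge0$.
\end{proof}

\section{Impact on moment-independent indices}\label{sec:indices}

\subsection{Some facts on Csisz\'ar indices}
A \emph{generator} is a convex function $\phi:(0,\infty)\to\R$ with $\phi(1)=0$. We write $\phi(0)$ for its limit at $0$. If $P$ and $Q$ have densities $p$ and $q$ with respect to some measure, then $d_\phi(P\|Q)=\int q\,\phi(p/q)$, where the integrand is $p\lim_{r\to\infty}\phi(r)/r$ on $\{q=0\}$. Adding a multiple of $r-1$ to $\phi$ changes nothing, so we may assume $\phi\ge0$ when convenient.

Let $Y$ be real, with law $P_u$ given $U=u$. We put
\[
D(U,Y)=\E\,d_\phi(P_U\|P_Y),\qquad D^\circ(U,Y)=\inf_Q\E\,d_\phi(P_U\|Q),
\]
where $Q$ ranges over probability laws. The second quantity is the informativity of Csisz\'ar \cite{Csiszar}, which we call here the \emph{recentred index}. We write $D_\alpha=D(X_\alpha,Y)$ and $D_i=D(X_i,Y)$, and similarly for $D^\circ$. Borgonovo's $\delta$ is $D$ for $\phi(r)=|r-1|/2$. The condition $\phi(0)<\infty$ means that $D$ is finite for all inputs with finitely many values.

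We shall use the following properties of both $D$ and $D^\circ$.
\begin{enumerate}[(P1)]
\item They are invariant under strictly monotone transformations of $Y$, and they do not increase when an independent noise is added to $Y$.
\item They are lower semicontinuous for the convergence in law of $(U,Y)$ in $\R^2$.
\item If $0\le\phi_N\uparrow\phi$, the indices of $\phi_N$ increase to those of $\phi$.
\end{enumerate}
Indeed, $\E\,d_\phi(P_U\|Q)$ is the divergence of the law of $(U,Y)$ from the product of the law of $U$ with $Q$. Divergences satisfy the data processing inequality and are weakly lower semicontinuous \cite{LV}. With monotone convergence, this gives the three properties for $D$. For $D^\circ$, we also let $Q$ range over the compact set of laws on $[-\infty,\infty]$, which by data processing does not change the infimum. Then (P2) and (P3) follow by extracting a convergent subsequence of minimizers.

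The \emph{weight} of $\phi$ is $\omega(t)=\phi''(1/t)/t$. In general it is a non negative distribution on $(0,\infty)$. If it is a locally integrable function and $\phi\ge0$, then
\begin{equation}\label{eq:phi}
\phi(r)=\int_1^r(r-s)\,\omega(1/s)\,\frac{ds}s .
\end{equation}

Suppose that $U$ takes $n$ values, with probabilities $\mu_j>0$. Then $D=\II_\Phi$, where
\[
\Phi(a)=\bar a\sum_j\mu_j\,\phi(a_j/\bar a),\qquad\bar a=\sum_j\mu_ja_j .
\]
Put $t_j=\bar a/a_j$ and $\pi_j=\mu_j/t_j$, so that $\sum_j\pi_j=\sum_j\pi_jt_j=1$. If $\phi$ is $C^2$, then with $r_j=1/t_j$,
\[
\partial_j\Phi=\mu_j\Big(\phi'(r_j)+\sum_m\mu_m\big(\phi(r_m)-r_m\phi'(r_m)\big)\Big).
\]
A second differentiation gives, for $j\ne l$,
\begin{equation}\label{eq:hess}
-a_ja_l\,\partial_j\partial_l\Phi(a)=\bar a\,\pi_j\pi_l\Big(\omega(t_j)+\omega(t_l)-\sum_m\pi_m\omega(t_m)\Big).
\end{equation}

The next lemma reduces general inputs to this finite case.

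\begin{lemma}\label{lem:emp}
Let $U_1,U_2,\dots$ be independent copies of $U$. Let $D_{(n)}$ and $D_{(n)}^\circ$ be the indices of the family $(P_u)$ when the law of $U$ is replaced by the empirical law of $U_1,\dots,U_n$. Then $D^\circ_{(n)}\to D^\circ$ almost surely. If $(P_u)$ is an experiment and $\omega$ is a bounded function, then also $D_{(n)}\to D$ almost surely.
\end{lemma}

\begin{proof}
By the law of large numbers, the joint laws converge weakly almost surely, so (P2) gives the lower bounds. For each $Q$, we have $D^\circ_{(n)}\le\frac1n\sum_jd_\phi(P_{U_j}\|Q)$, and the law of large numbers gives the upper bound for $D^\circ$.

Now assume $\omega\le N$ and $\phi\ge0$. Then
\[
\partial_b\big(b\,\phi(a/b)\big)=-\int_1^{a/b}\omega(1/s)\,ds\in[-Na/b,\,N].
\]
Put $\bar p_n=\frac1n\sum_jp_{U_j}$. The derivative of $b\mapsto\frac1n\sum_jb\,\phi(p_{U_j}(y)/b)$ is at most $N$ everywhere, and at least $-N$ for $b\ge\bar p_n(y)$. If $\bar p$ is the density of $Y$, it follows that
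\[
D_{(n)}\le\frac1n\sum_jd_\phi(P_{U_j}\|P_Y)+N\|\bar p_n-\bar p\|_1 .
\]
Almost surely, the first term tends to $D$, and $\bar p_n\to\bar p$ almost everywhere, hence in $L^1$.
\end{proof}

\subsection{Relationship with stochastic orders for the usual indices}

\begin{defi}
An index is \emph{consistent} if its value for $X_i^*$ is at most its value for $X_i$ whenever (H) holds, $X_i^*\disp X_i$ and $X_i^*\st X_i$. It is \emph{Lehmann monotone} if, for every law of $U$, it is a non decreasing function of the experiment for $\leh$.
\end{defi}

\begin{defi}\label{def:four}
A generator satisfies the \emph{four-point condition} if its weight $\omega$ is a locally integrable function and there is a set $\mathcal G\subset(0,\infty)$ of full measure such that
\begin{equation}\label{eq:four}
\theta\,\omega(t_2)+(1-\theta)\,\omega(t_3)\le\omega(t_1)+\omega(t_4)
\end{equation}
for all $t_1,\dots,t_4\in\mathcal G$ and $\theta\in[0,1]$ with
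\begin{equation}\label{eq:constraints}
|t_1-t_2|+|t_2-t_3|+|t_3-t_4|<t_1+t_4,\qquad\theta t_2+(1-\theta)t_3<1 .
\end{equation}
\end{defi}

For $t\le s$ in $\mathcal G$, we may apply \eqref{eq:four} to $(s,t,t_3,s)$, with $t_3<\min(t,1/2)$ and $\theta=1/(2\max(1,t))$. The condition therefore implies
\begin{equation}\label{eq:growth}
\omega(t)\le4\max(1,t)\,\omega(s)\qquad(t\le s).
\end{equation}

\begin{theorem}\label{theo:main}
Let $\phi$ be a generator with $\phi(0)<\infty$. The following are equivalent.
\begin{enumerate}[\upshape(a)]
\item $\phi$ satisfies the four-point condition.
\item The index $D$ is Lehmann monotone.
\item The index $D$ is consistent.
\end{enumerate}
The implications \textup{(a)}$\Rightarrow$\textup{(b)}$\Rightarrow$\textup{(c)} also hold when $\phi(0)=\infty$.
\end{theorem}

The proof relies on the fact that four points control all the inequalities required by Lemma \ref{lem:var}.

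\begin{lemma}\label{lem:blocks}
Assume that the four-point condition holds and that $\omega$ is continuous. Let $t\in(0,\infty)^n$ be admissible, and let $\pi$ be a positive probability vector with $\sum_j\pi_jt_j\le1$. For $1\le c\le c'<n$, let $\omega_L$ and $\omega_R$ be the $\pi$-averages of $\omega(t_j)$ over $L=\{j\le c\}$ and $R=\{j>c'\}$. Then
\[
\sum_j\pi_j\omega(t_j)\le\omega_L+\omega_R .
\]
\end{lemma}

\begin{proof}
By continuity, \eqref{eq:four} holds without the restriction to $\mathcal G$. It also holds when the inequalities \eqref{eq:constraints} are not strict, since they become strict if we add a small constant to the four points and then shrink them slightly.

Next, if $(u_1,\dots,u_m)$ is admissible and $\nu$ is a probability vector with $\sum\nu_ju_j\le1$, then
\begin{equation}\label{eq:npoint}
\sum_j\nu_j\omega(u_j)\le\omega(u_1)+\omega(u_m).
\end{equation}
Indeed, these vectors $\nu$ form a polytope, each vertex of which is carried by at most two indices $j\le l$. At such a vertex, \eqref{eq:npoint} is \eqref{eq:four} for the admissible sequence $(u_1,u_j,u_l,u_m)$.

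Choose $j_0\in L$ minimizing $\omega(t_j)$ on $L$, and $j_1\in L$ minimizing $t_j$ on $L$. Choose $l_0,l_1\in R$ in the same way. By Lemma \ref{lem:adm}(2), the sequence
\[
(t_{j_0},\,t_{j_1},\,t_{c+1},\dots,t_{c'},\,t_{l_1},\,t_{l_0})
\]
is admissible. Give it the weights $(0,\pi(L),\pi_{c+1},\dots,\pi_{c'},\pi(R),0)$. Its mean is then at most $1$. Using \eqref{eq:npoint} together with $\omega(t_{j_1})\ge\omega(t_{j_0})$ and $\omega(t_{l_1})\ge\omega(t_{l_0})$, we obtain
\begin{align*}
\sum_{c<j\le c'}\pi_j\omega(t_j)&\le(1-\pi(L))\,\omega(t_{j_0})+(1-\pi(R))\,\omega(t_{l_0})\\
&\le(1-\pi(L))\,\omega_L+(1-\pi(R))\,\omega_R .
\end{align*}
This is the desired inequality.
\end{proof}

In the next proof, $\eta_m(\lambda)=m\,\eta(m(1-\lambda))$, where $\eta$ is a smooth probability density with compact support in $(0,1)$. We put
\begin{equation}\label{eq:mollify}
\omega_m(t)=\int_0^1\omega(\lambda t)\,\eta_m(\lambda)\,d\lambda .
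\end{equation}
This is a smooth function even if $\omega$ is only a distribution.

\begin{proof}[Proof of Theorem \ref{theo:main}]
(a)$\Rightarrow$(b). If $\omega$ satisfies \eqref{eq:four}, so does $\min(\omega,N)$. By \eqref{eq:phi} and (P3), we may thus assume that $\omega$ is bounded. Then $\phi(0)<\infty$, and by Lemma \ref{lem:emp} we may assume that $U$ takes finitely many values.

The constraints \eqref{eq:constraints} are preserved when the four points are multiplied by $\lambda\le1$. Hence $\omega_m$ satisfies \eqref{eq:four}. The generators associated with the $\omega_m$ by \eqref{eq:phi} converge to $\phi$ locally uniformly on $[0,\infty)$, and $a_j/\bar a\le1/\mu_j$. So we may also assume that $\omega$ is continuous. For $\Psi=\Phi$, formula \eqref{eq:hess} now gives
\[
K_{c,c'}(a)=\bar a\,\pi(L)\,\pi(R)\Big(\omega_L+\omega_R-\sum_j\pi_j\omega(t_j)\Big).
\]
If $(1/a_j)_j$ is admissible, so is $t$, and $K_{c,c'}(a)\ge0$ by Lemma \ref{lem:blocks}. Lemma \ref{lem:var} gives (b).

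\smallskip
(b)$\Rightarrow$(c). Apply Lemma \ref{lem:leh}, with $U$ uniform on $(0,1)$.

\smallskip
(c)$\Rightarrow$(a). Say that a convex function $\phi$ has property (T) if $\II_\Phi^*\le\II_\Phi$ for every $n\ge2$, every $\mu$, and every pair of experiments
\[
(P_1,\dots,P_{n-1},P_n^*),\qquad(P_1,\dots,P_{n-1},P_n)
\]
on $(0,1)$ whose densities are step functions and which satisfy $F_n\le F_n^*$. This property is stable under mixtures and under the addition of constants, so the normalization $\phi(1)=0$ plays no role in it. The assumption $\phi(0)<\infty$ is not used in Steps 1 and 2.

\smallskip
\emph{Step 1: consistency implies \textup{(T)}.} We realize approximations of the two experiments inside one model. Approximate their maps by \eqref{eq:bernstein}, using $S\circ S$ in place of $S$ for the last map of the second experiment. All the derivatives stay in a fixed compact subset of $(0,\infty)$, so both indices converge by dominated convergence.

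It is thus enough to treat experiments with distribution functions $(G_1,\dots,G_n)$ and $(G_1,\dots,G_{n-1},G_{n+1})$, where the $G_j$ are smooth diffeomorphisms of $[0,1]$ and each $E_j=G_j-G_{j+1}$, $1\le j\le n$, lies between two positive multiples of $y(1-y)$. The lower bounds come from $s-S(s)=s(1-s)/2$.

For $\xi\in[j,j+1]$, put $G_\xi=G_j-(\xi-j)E_j$. Then
\[
\partial_\xi G_\xi(y)=-M_0(\xi,G_\xi(y)),\qquad M_0(\xi,s)=E_j(G_\xi^{-1}(s)).
\]
The derivative $\partial_\xi\log M_0=(E_j'/G_\xi')(G_\xi^{-1}(s))$ and the jumps of $\log M_0$ at the integers are bounded in absolute value by a constant $C$, uniformly in $s$. Hence $e^{C(\xi+\lfloor\xi\rfloor)}M_0(\xi,s)$ is non decreasing in $\xi$. Introduce the parameter
\[
x(\xi)=\int_1^\xi e^{-C(\zeta+\lfloor\zeta\rfloor)}\,d\zeta,
\]
and the model $f(x(\xi),z)=G_\xi^{-1}(z)$, with a second input uniform on $(0,1)$. It satisfies (H1), and (H2) by Lemma \ref{lem:M}.

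Let $X_1^*$ take the values $x(1),\dots,x(n)$ with probabilities $\mu_1,\dots,\mu_n$. Let $X_1$ be obtained by moving the last atom to $x(n+1)$. Then (H3) holds, $X_1^*\disp X_1$ and $X_1^*\st X_1$. Consistency gives the required inequality.

\smallskip
\emph{Step 2: if $\phi$ is $C^2$ and has property \textup{(T)}, then \eqref{eq:four} holds whenever $t$ is strictly admissible and $\theta t_2+(1-\theta)t_3=1$.} Write $t=t^\downarrow+t^\uparrow$ with positive, strictly monotone parts. Put $a_j=1/t_j$, and fix $\varepsilon>0$ smaller than all the $t_j^\downarrow$ and $t_j^\uparrow$. Let $e_1,\dots,e_4$ be the canonical basis of $\R^4$. For small $h,h'\ge0$, consider the matrix with columns
\[
\big(a_j(t_j^\downarrow-\varepsilon)\big)_j,\quad\varepsilon(a+he_1-h'e_4),\quad\varepsilon(a-he_1+h'e_4),\quad\big(a_j(t_j^\uparrow-\varepsilon)\big)_j .
\]
Its rows are positive probability vectors. The ratio of each column to the preceding one is non decreasing in $j$. Spreading row $j$ over the four quarters of $(0,1)$ therefore defines an experiment with step densities.

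Raising $h'$ from $0$ lowers $F_4$ and leaves the other laws unchanged. By (T), for every $\mu$,
\[
\Phi(a+he_1-h'e_4)+\Phi(a-he_1+h'e_4)\ge\Phi(a+he_1)+\Phi(a-he_1).
\]
Differentiating at $h'=0$ gives $\partial_4\Phi(a-he_1)\ge\partial_4\Phi(a+he_1)$. Hence $\partial_1\partial_4\Phi(a)\le0$.

Given a positive probability vector $\pi$, take $\mu_j=\pi_jt_j/\bar t$, where $\bar t=\sum_j\pi_jt_j$. By \eqref{eq:hess},
\[
\sum_j\pi_j\,\omega(t_j/\bar t)\le\omega(t_1/\bar t)+\omega(t_4/\bar t).
\]
It remains to let $\pi$ tend to $(0,\theta,1-\theta,0)$.

\smallskip
\emph{Step 3: if $\phi(0)<\infty$ and $\phi$ has property \textup{(T)}, so does $\phi_\lambda(r)=\lambda\phi(r/\lambda)$ for $0<\lambda<1$.} Take two experiments as in (T). Add to both a lowest state, with law
\[
P_0=(1-\varepsilon)\,\UU[0,\varepsilon]+\varepsilon P_1 .
\]
For small $\varepsilon$, the ratio $p_0/p_1$ is non increasing, so we again have two experiments as in (T). Give the states the probabilities $(1-\lambda,\lambda\mu_1,\dots,\lambda\mu_n)$. The corresponding function $\Phi$ is continuous on the closed orthant because $\phi(0)<\infty$. We integrate it separately over $(0,\varepsilon)$ and $(\varepsilon,1)$, and let $\varepsilon\to0$. With $\bar p=\sum_{j\ge1}\mu_jp_j$, the limit is
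\[
(1-\lambda)^2\phi\Big(\frac1{1-\lambda}\Big)+2\lambda(1-\lambda)\phi(0)+\lambda\int_0^1\bar p\,\sum_{j\ge1}\mu_j\,\phi_\lambda(p_j/\bar p)\,dy .
\]
The first two terms are the same for both experiments, which proves the claim.

\smallskip
\emph{Step 4: conclusion.} The weight of $\phi_\lambda$ is $\omega(\lambda\,\cdot)$. By Steps 1 and 3, the smooth convex function $\int\phi_\lambda\,\eta_m(\lambda)\,d\lambda$ has property (T). It is finite at $0$, and its weight is $\omega_m$.

Let $t$ and $\theta$ satisfy \eqref{eq:constraints}, and put $\rho=\theta t_2+(1-\theta)t_3<1$. Apply Step 3 to this smooth function with $\lambda=\rho$, and then Step 2 at the point $t/\rho$. We find that $\omega_m$ satisfies \eqref{eq:four}.

In particular, \eqref{eq:growth} gives $\omega_m(t)\le4N\int_N^{N+1}\omega_m$ for $t\le N$ and $N\ge1$. The right-hand side is bounded in $m$, because the non negative functions $\omega_m$ converge to $\omega$ as distributions. Hence $\omega$ is a locally bounded function. Finally, $\omega_m\to\omega$ on the set $\mathcal G$ of Lebesgue points of $\omega$, and \eqref{eq:four} passes to the limit.
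\end{proof}

\begin{cor}\label{cor:table}
If $\omega$ is non decreasing and subadditive, then $D$ is consistent. The power generator, defined by $\phi''(r)=r^{\gamma-2}$, gives a consistent index if and only if $0\le\gamma\le1$. The usual indices behave as follows.
\begin{center}
\upshape\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
index&$\phi(r)$&$\omega(t)$&consistent\\
\hline
mutual information&$r\log r$&$1$&yes\\
reverse Kullback--Leibler&$-\log r$&$t$&yes\\
Hellinger&$1-\sqrt r$&$\sqrt t/4$&yes\\
Jensen--Shannon&$r\log r-(1+r)\log\frac{1+r}2$&$t/(1+t)$&yes\\
Pearson&$(r-1)^2$&$2/t$&no\\
triangular&$(r-1)^2/(r+1)$&$8t^2/(1+t)^3$&no\\
Borgonovo&$|r-1|/2$&mass at $1$&no\\
\hline
\end{tabular}
\end{center}
\end{cor}

\begin{proof}
The first constraint in \eqref{eq:constraints} implies $t_2,t_3\le t_1+t_4$. This gives the first assertion and all the positive cases, since the power weight is $t^{1-\gamma}$.

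By \eqref{eq:growth}, a non zero weight that tends to $0$ at infinity violates the four-point condition. This excludes the exponents $\gamma>1$ and the triangular index, for which $\phi(0)$ is finite. The weight of Borgonovo's index is not a function. For $\gamma<0$, apply Steps 1 and 2 above to $t=(s,1,1,s)$, and let $s\downarrow1/2$. Consistency would give $1\le2^\gamma$, which is false.
\end{proof}

\subsection{Relationship with stochastic orders for the recentred indices}

\begin{theorem}\label{theo:recentred}
For every generator $\phi$, the recentred index $D^\circ$ is Lehmann monotone and consistent.
\end{theorem}

For the power generators with $\gamma>1$, the index $D^\circ$ is an increasing function of the integral of a weighted $\gamma$-norm of the densities. This case corresponds to a result of \cite{CK}.

\begin{proof}
By (P3), we may assume that $\phi$ is the maximum of finitely many affine functions. By Lemma \ref{lem:emp}, we may assume that $U$ takes $n$ values. Then
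\[
g(a,b):=b\,\phi(a/b)=\phi(0)\,b+\beta a+\sum_mc_m(a-\rho_mb)_+,\qquad c_m,\rho_m>0 .
\]
This function is homogeneous, Lipschitz and submodular on $[0,\infty)^2$, and its slopes in $b$ are at most $\phi(0)$. For $\lambda\ge-\phi(0)$, put
\[
\Psi_\lambda(a)=\min_{b\ge0}\Big(\sum_j\mu_j\,g(a_j,b)+\lambda b\Big).
\]
The minimum is attained at $0$ or at one of the points $a_j/\rho_m$. The function $\Psi_\lambda$ is homogeneous and Lipschitz. It is submodular by the argument of Topkis \cite{Topkis}: if $b$ and $b'$ are optimal for $a$ and $a'$, use $b\vee b'$ for $a\vee a'$ and $b\wedge b'$ for $a\wedge a'$.

We claim that, for any $n$ laws with densities,
\begin{equation}\label{eq:dual}
D^\circ=\max_{\lambda\ge-\phi(0)}\big(\II_{\Psi_\lambda}-\lambda\big).
\end{equation}
Let $V(s)$ be the infimum of $\int\sum_j\mu_jg(p_j,q)$ over the functions $q\ge0$ with integral $s$. The function $V$ is finite and convex on $[0,\infty)$, with slopes at most $\phi(0)$. A singular part of a reference law costs $\phi(0)$ per unit mass, so replacing it by a density does not increase the cost. Thus $V(1)=D^\circ$.

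The pointwise minimizer in $b$ is measurable and integrable, so
\[
\II_{\Psi_\lambda}=\inf_{s\ge0}\big(V(s)+\lambda s\big)\le V(1)+\lambda .
\]
Equality holds when $-\lambda$ is a subgradient of $V$ at $1$. This proves \eqref{eq:dual}. Lemma \ref{lem:sub}(1) now shows that $D^\circ$ is Lehmann monotone, and Lemma \ref{lem:leh} that it is consistent.
\end{proof}

\begin{cor}\label{cor:delta}
The recentred Borgonovo index $\delta^\circ$ is consistent, and $\delta/2\le\delta^\circ\le\delta$. In particular, if \textup{(H)} holds, $X_i^*\disp X_i$ and $X_i^*\st X_i$, then $\delta_i^*\le2\delta_i$.
\end{cor}

\begin{proof}
Here $d_\phi$ is the total variation distance. By convexity, $d_\phi(P_Y\|Q)\le\E\,d_\phi(P_U\|Q)$, so the triangle inequality gives $\delta\le2\delta^\circ$. The choice $Q=P_Y$ gives $\delta^\circ\le\delta$.
\end{proof}

\subsection{Relationship with stochastic orders when the output is a function of a sum}
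We now assume that
\begin{equation}\label{eq:link}
Y=h(Z_1+\dots+Z_k),\qquad Z_j=g_j(X_j),
\end{equation}
where $h$ is strictly monotone and $k\ge2$. This contains sums, and products of positive factors. We put $Z_i^*=g_i(X_i^*)$. By Proposition \ref{prop:known}(1), the hypothesis $Z_i^*\disp Z_i$ below holds if $g_i$ is non decreasing and convex, $X_i^*\disp X_i$ and $X_i^*\st X_i$.

\begin{theorem}\label{theo:additive}
Assume \eqref{eq:link} and $Z_i^*\disp Z_i$. Let $\Delta$ denote either $D$, for a generator satisfying the four-point condition, or $D^\circ$, for an arbitrary generator.
\begin{enumerate}
\item If $\sum_{j\ne i}Z_j$ has a log-concave density, then $\Delta_i^*\le\Delta_i$.
\item If $Z_i^*,Z_1,\dots,Z_k$ have log-concave densities, then for every non empty proper subset $\alpha$ of $\{1,\dots,k\}$,
\[
\Delta_\alpha^*\le\Delta_\alpha\quad\text{if }i\in\alpha,\qquad\Delta_\alpha^*\ge\Delta_\alpha\quad\text{if }i\notin\alpha .
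\]
\item If $\sum_{j\ne i}Z_j$ has a unimodal density, then $D_i^{\circ*}\le D_i^\circ$ for every generator.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $V=\sum_{j\in\alpha}Z_j$ and $W=\sum_{j\notin\alpha}Z_j$, with $\alpha=\{i\}$ in (1) and (3). The law of $Y$ given $X_\alpha$ depends only on $V$, so $\Delta_\alpha=\Delta(V,V+W)$ by (P1). If $i\in\alpha$, then $W$ is unchanged and $V^*\disp V$. If $i\notin\alpha$, then $V$ is unchanged and $W^*\disp W$. In case (2), these orderings come from Proposition \ref{prop:known}(2).

For (1) and (2), add to $W$ and $W^*$ an independent Gaussian variable with small variance. This preserves log-concavity and the dispersive order, and it makes the densities positive on $\R$. By (P1) and (P2), the indices converge as the variance tends to zero. We may thus assume that the laws of $F_V^{-1}(u)+W$, $0<u<1$, form an experiment, and likewise for the starred variables. The maps of this experiment are
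\[
T_{u,u'}(s)=F_W\big(F_W^{-1}(s)-d\big),\qquad d=F_V^{-1}(u')-F_V^{-1}(u).
\]
They are non increasing in $d$. So $V^*\disp V$ makes the starred experiment smaller for $\leh$.

If instead $W^*\disp W$, put $s'=T_{u,u'}(s)$. Then $F_{W^*}^{-1}(s)-F_{W^*}^{-1}(s')\le d$, that is, $T^*_{u,u'}(s)\le s'$. The starred experiment is now larger, as observed in \cite{Lehmann}. Theorems \ref{theo:main} and \ref{theo:recentred} give (1) and (2).

For (3), we reduce as before to a piecewise affine generator and to finitely many values $u_1<\dots<u_n$. The gaps between the points $F_V^{-1}(u_j)$ are at least as large as those between the points $F_{V^*}^{-1}(u_j)$. We conclude by \eqref{eq:dual} and Lemma \ref{lem:sub}(2).
\end{proof}

\begin{remark}
For $\phi(r)=r\log r$, the optimal reference law is $P_Y$, so $D^\circ=D$. By (3), the mutual information between $V$ and $V+W$ is non decreasing in $V$ for the dispersive order, for every unimodal noise density. For Gaussian noise, this is contained in the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL}, which covers all contractions in all dimensions.
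\end{remark}

We end this section with three counter-examples. The first shows that the inconsistency of Borgonovo's index does not require the models built in the proof of Theorem \ref{theo:main}.

\begin{ex}\label{ex:delta}
Let $Y=e^{X_1}X_2$ with $X_2\sim\UU[1,24]$, so that $\log X_2$ has a log-concave density. For $4\le c\le6$, let $e^{X_1}$ take the values $1,c,2c,4c$ with probabilities $0.01$, $0.14$, $0.6$, $0.25$. As $c$ grows, $X_1$ increases for both $\disp$ and $\st$. The total Sobol index of $X_1$ is non decreasing in $c$ by \cite[Theorem 2.3]{CJMN}, and so are the indices of Theorem \ref{theo:additive}.

Given $e^{X_1}=\xi$, the density of $Y$ is $1/(23\xi)$ on $[\xi,24\xi]$. The unconditional density $\bar p$ satisfies
\[
23\,\bar p=0.01\,\one_{[1,24]}+\frac{0.14}c\,\one_{[c,24c]}+\frac{0.3}c\,\one_{[2c,48c]}+\frac{0.0625}c\,\one_{[4c,96c]} .
\]
Within their supports, the four conditional densities are at least $\bar p$ exactly on
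\[
[1,24],\qquad[c,24c],\qquad[2c,4c]\cup[24c,48c],\qquad[48c,96c],
\]
up to endpoints. Multiplied by $23$, their total variation distances to $\bar p$ are
\[
23.76-\frac{12.06}c,\qquad11.69+0.01c,\qquad3.42-0.02c,\qquad9 .
\]
Hence, with exact coefficients,
\[
23\,\delta_1=6.1762-\frac{0.1206}c-0.0106\,c .
\]
This function is strictly decreasing on $[4,6]$. The index falls from about $0.2654$ to about $0.2649$.
\end{ex}

\begin{ex}\label{ex:sobol}
Theorem \ref{theo:additive} is false for Sobol indices, even when $h$ is convex. Let $Y=h(X_1+X_2)$, with $h(s)=s$ for $s\le0$ and $h(s)=e^s-1$ for $s\ge0$. Take $X_2\sim\UU[0,4]$, $X_1^*\sim\UU[-8,-4]$ and $X_1\sim\UU[0,8]$. The first-order Sobol index of $X_1^*$ is $S_1^*=1/2$. With $\kappa_j=\E(e^{2X_j})/\E(e^{X_j})^2$, we have
\[
S_1=\frac{\kappa_1-1}{\kappa_1\kappa_2-1}<\frac1{\kappa_2}=\frac{\tanh2}2<\frac12 .
\]
So the first-order index of $X_1$ decreases, and the total index $1-S_1$ of $X_2$ increases.
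\end{ex}

\begin{ex}\label{ex:bimodal}
Some assumption on the other inputs is needed. Let $Y=X_1+X_2$, with $X_2$ uniform on $[0,1]\cup[2,3]$. Take $X_1^*$ uniform on $\{0,1\}$ and $X_1$ uniform on $\{0,2\}$. The output always reveals $X_1^*$. It reveals $X_1$ with probability $1/2$, and otherwise says nothing about it. Thus $D_1=D_1^*/2$ for every generator with $\phi(0)<\infty$.
\end{ex}

\section{Examples}\label{sec:examples}
We return to the financial settings considered in \cite{CJMN}. The index $\Delta$ is as in Theorem \ref{theo:additive}. It may be, for instance, the Hellinger index or $\delta^\circ$.

\subsection{Bounds for the Value at Risk}
In a lognormal model, the Value at Risk of a short position is
\[
Y=S_0\exp\big(mT+\sigma\sqrt T\,z\big)-K,
\]
where $z>0$ is a Gaussian quantile, and the drift $m$ and the volatility $\sigma$ are uncertain. This has the form \eqref{eq:link}. The uniform, truncated normal and truncated exponential laws used in \cite{CJMN} are log-concave, so the following bounds apply.

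\begin{prop}
Assume \eqref{eq:link}. For each $j$, let $Z_j^-\disp Z_j^+$ have log-concave densities, and let the law of $Z_j$ range over all log-concave densities with $Z_j^-\disp Z_j\disp Z_j^+$. Let $\alpha$ be a non empty proper subset of $\{1,\dots,k\}$. Then $\Delta_\alpha$ is maximal when $Z_j=Z_j^+$ for $j\in\alpha$ and $Z_j=Z_j^-$ for $j\notin\alpha$. It is minimal for the opposite choice.
\end{prop}

\begin{proof}
Replace the terms one at a time, and apply Theorem \ref{theo:additive}(2) at each step.
\end{proof}

Two evaluations of the index thus give its exact extreme values over a non parametric class of input laws.

\subsection{Vasicek and Heston dynamics}
The next class of models is not assumed to have the form \eqref{eq:link}. The first input is the initial state of a diffusion, and the second is the driving Brownian path.

\begin{prop}\label{prop:diffusion}
Let $b$ be smooth and convex on an open interval $J$, with $b'$ bounded above. Assume that the solutions of $dR_t=b(R_t)\,dt+dW_t$ never leave $J$. Then, for $T>0$, the model $X_1=R_0$, $Y=R_T$ satisfies \textup{(H)} for all input laws on $J$. Consequently, $X_1^*\disp X_1$ and $X_1^*\st X_1$ imply $\Delta_1^*\le\Delta_1$.
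\end{prop}

\begin{proof}
The transition density $p_x(y)$ is smooth and positive, and it has a monotone likelihood ratio by the Karlin--McGregor theorem \cite{KM}. This gives (H1) and (H3).

The derivative of $R_T$ with respect to its starting point is $\exp\int_0^Tb'(R_t)\,dt$, which is bounded. Differentiating the expectation of a test function of $R_T$, we get
\[
v(x,y):=-\frac{\partial_xF_x(y)}{p_x(y)}=\E\Big(\exp\int_0^Tb'(R_t)\,dt\ \Big|\ R_0=x,\ R_T=y\Big).
\]
The process conditioned on $R_T=y$ is continuous and strong Markov. Two independent copies started from $x<x'$, and merged when they first meet, remain ordered. Since $b'$ is non decreasing, it follows that $\partial_xv\ge0$.

In Lemma \ref{lem:M}, we have $M(x,s)=(vp)(x,F_x^{-1}(s))\ge0$. The identities $\partial_xF_x^{-1}=v$ and $\partial_xp=-\partial_y(vp)$ give $\partial_xM=p\,\partial_xv\ge0$. Hence (H2) holds.
\end{proof}

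After rescaling, this covers the Vasicek short rate, whose drift is affine. It also covers the variance process of the Heston model,
\[
dV_t=\kappa(\theta-V_t)\,dt+\sigma\sqrt{V_t}\,dW_t,
\]
under the Feller condition $2\kappa\theta\ge\sigma^2$. Indeed, $R=2\sqrt V/\sigma$ stays in $(0,\infty)$ and has the convex decreasing drift
\[
b(r)=\Big(\frac{2\kappa\theta}{\sigma^2}-\frac12\Big)\frac1r-\frac{\kappa r}2 .
\]
So the index $\Delta$ of the initial volatility $\sqrt{V_0}$ on $V_T$, or on any strictly monotone function of $V_T$, cannot decrease when $\sqrt{V_0}$ increases for $\disp$ and $\st$.

\section{Concluding remarks}\label{sec:concl}
Consistency with stochastic orders separates indices that share the usual invariance and information properties. Under (H), it supports the Hellinger index, the Jensen--Shannon index and mutual information. When total variation is preferred, it supports $\delta^\circ$ rather than $\delta$.

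Three questions are left open. When $\phi(0)=\infty$, the four-point condition is sufficient, but we have proved a converse only within the power family. The converse in Theorem \ref{theo:main} uses models whose likelihood ratio is monotone on each of the two supports, and a narrower class of models may admit more generators. Finally, the decrease of $\delta$ in Example \ref{ex:delta} is small, and we do not know the best constant that can replace $2$ in the inequality $\delta_i^*\le2\delta_i$.

\end{document}
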